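\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Lap}{\mathbf{Lap}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Analysis of Differentially Private\\ Closeness and Identity Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aliakbarpour, Diakonikolas and Rubinfeld showed that closeness of two discrete distributions can be tested under differential privacy at a small additive cost in samples. We give a short, self-contained proof of their theorem, for the same algorithm and the whole range of parameters. The expectation of the test statistic is bounded by setting aside two pairs of samples. Its variance and its sensitivity are both bounded by deleting one sample. The proof needs no Poissonization, no fourth moments and no Fourier analysis. The same two lemmas give their sample bounds for identity and uniformity testing.
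\end{abstract}

\section{Introduction}

Suppose that we hold samples from two populations and want to know whether the populations have the same distribution. Over a large discrete domain, this can be decided with far fewer samples than it would take to learn either distribution. If each sample is a person's record, we also want the decision to reveal little about any single record. Differential privacy makes this requirement precise.

Aliakbarpour, Diakonikolas and Rubinfeld~\cite{ADR17} showed that the two goals are compatible. For domain size $n$, accuracy $\epsilon$ and privacy parameter $\xi$, their closeness tester adds Laplace noise to a chi-squared type statistic and uses
\begin{equation}\label{eq:bound}
O\left(\max\left\{\frac{\sqrt n}{\epsilon^2},\ \frac{n^{2/3}}{\epsilon^{4/3}},\ \frac{\sqrt n}{\epsilon\sqrt\xi},\ \frac1{\epsilon^2\xi}\right\}\right)
\end{equation}
samples. The tester takes a few lines to state, but its analysis is considerably longer.

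\medskip
\noindent{\bf Our Contributions}
We give a simpler proof of this result, \cite[Theorem 5.1]{ADR17}, keeping the statistic, the noise and the threshold unchanged (Theorem~\ref{thm:closeness}). The proof consists of two short lemmas and Chebyshev's inequality. Beyond Jensen and Cauchy--Schwarz, it uses only the Laplace mechanism and the Efron--Stein inequality, and we include the few lines that prove each.

The same tester also attains both sample bounds of~\cite{ADR17} for uniformity and identity (Theorem~\ref{thm:identity}). In~\cite{ADR17} these come from two further algorithms, which we do not need or reanalyze.

\medskip
\noindent{\bf Technical Overview}
The statistic is a sum of ratios, one for each domain element $i$. The denominator is the number of occurrences of $i$, and the obstacle is that it is correlated with the numerator.

For the expectation, we pair the $j$-th samples of the two distributions and expand the numerator into products of two pairs. A product vanishes unless each of its two pairs contains $i$ exactly once. In that event the denominator is two plus the number of occurrences in the \emph{other} pairs. So the denominator may be replaced by a quantity independent of the product, and Jensen's inequality applies.

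For the variance, we reuse a calculation that privacy requires anyway: the change in the statistic when one sample is deleted. The squares of these changes add up to at most a constant times the statistic itself, plus a constant times the number of repeated elements. By the Efron--Stein inequality, the expectation of this sum bounds the variance.

\medskip
\noindent{\bf Related Work}
We know of two earlier routes to~\eqref{eq:bound}.

The first is that of~\cite{ADR17}, found independently by Acharya, Sun and Zhang~\cite{ASZ18}. It rests on the moment bounds of Chan {\em et al.}~\cite{CDVV14}. These are proved by making the sample size Poisson, conditioning on the total count of each element, computing binomial moments up to order four, and applying the law of total variance. Heavy and light elements must then be separated to compare the variance with the mean, and the sensitivity is computed on its own. Of these steps we retain only the last. Our proof also applies directly to a fixed sample size, which is what the algorithm of~\cite{ADR17} uses.

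The second route is due to Zhang~\cite{Zha21}, who privatizes a different statistic, introduced by Diakonikolas {\em et al.}~\cite{DGKPP21}. Concentration is immediate for that statistic, and the work lies in its expectation. Canonne and Sun~\cite{CS22} simplified this step and removed Poissonization; see also Kim~\cite{Kim26}. Their argument uses Zolotarev's integral formula, estimates on the modulus and phase of binomial characteristic functions, and three regimes for each element. Our counterpart of all this is the one-line estimate~\eqref{eq:pair}. The second route does prove more: it replaces the last term of~\eqref{eq:bound} by the optimal $n^{1/3}/(\epsilon^{4/3}\xi^{2/3})+1/(\epsilon\xi)$, as~\cite{ASZ18} did for identity testing. We do not recover that improvement.

Without privacy, there is also the short reduction to $\ell^2$ testing of Diakonikolas and Kane~\cite{DK16}. The resulting tester has high sensitivity, and making it private takes substantial further work~\cite{ADKR19}.

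Several of our ingredients are borrowed. The statistic comes from~\cite{ADJOPS12,CDVV14}, and its bounded sensitivity was observed in~\cite{ADR17,ASZ18}. The closing Cauchy--Schwarz step of Lemma~\ref{lem:mean} is from~\cite{CDVV14}. Pairing the samples is standard for two-sample U-statistics~\cite{GBRSS12}. Paninski~\cite{Pan08} used the Efron--Stein inequality to bound the variance of his uniformity statistic in terms of its expectation, and later uses of the inequality in distribution testing include~\cite{KNBW23,DGKLY25}. To our knowledge, the decoupling~\eqref{eq:pair} and the sum-of-squares bound in Lemma~\ref{lem:delete} are new for this statistic.

\section{Preliminaries}

\noindent{\bf Notation and Basic Definitions.}
Throughout, $p$ and $q$ are distributions on $[n]=\{1,\dots,n\}$ with probabilities $p_i$ and $q_i$, and $0<\epsilon\le2$ and $\xi>0$. We use the convention $0/0=0$. We write $\Lap(b)$ for a random variable with density $e^{-|x|/b}/(2b)$; it has mean zero and variance $2b^2$.

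A \emph{closeness tester} receives independent samples from $p$ and from $q$. It must accept if $p=q$ and reject if $\|p-q\|_1\ge\epsilon$, in each case with probability at least $2/3$. An \emph{identity tester} has the same task when $q$ is known, and a \emph{uniformity tester} when $q$ is uniform.

\medskip
\noindent{\bf Differential Privacy.}
A dataset is the list of all samples given to the tester. Two datasets are \emph{neighbors} if they differ in at most one position.

\begin{definition}
An algorithm $\mathcal A$ is \emph{$\xi$-private} if $\Pr[\mathcal A(u)\in S]\le e^\xi\,\Pr[\mathcal A(v)\in S]$ for all neighbors $u,v$ and all sets $S$ of outputs. An \emph{$(\epsilon,\xi)$-private tester} is a $\xi$-private tester with accuracy parameter $\epsilon$.
\end{definition}

The two general tools that we need are in Appendix~\ref{app:tools}.

\section{Private Closeness Testing}

Algorithm~\ref{alg:test} is the tester of~\cite[Algorithm 3]{ADR17}, with the sample size $m$ written as a parameter.

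\begin{algorithm}[h]
\caption{The private closeness tester of~\cite{ADR17}}\label{alg:test}
\begin{algorithmic}[1]
\Procedure{Private-Closeness-Test}{$n,m,\epsilon,\xi$}
\State Draw $x_1,\dots,x_m$ from $p$ and $y_1,\dots,y_m$ from $q$.
\State $X_i\gets|\{j:x_j=i\}|$ and $Y_i\gets|\{j:y_j=i\}|$ for each $i\in[n]$
\State $Z\gets\displaystyle\sum_i\frac{(X_i-Y_i)^2-X_i-Y_i}{X_i+Y_i}$
\State $Z'\gets Z+\Lap(8/\xi)$
\State $T\gets m^2\epsilon^2/(8n+4m)$
\State Output \textsf{accept} if $Z'\le T$, and \textsf{reject} otherwise.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 5.1]{ADR17}}]\label{thm:closeness}
There is a universal constant $C$ such that Algorithm~\ref{alg:test} is an $(\epsilon,\xi)$-private closeness tester whenever
\[
m\ge C\max\left\{\frac{\sqrt n}{\epsilon^2},\ \frac{n^{2/3}}{\epsilon^{4/3}},\ \frac{\sqrt n}{\epsilon\sqrt\xi},\ \frac1{\epsilon^2\xi}\right\}.
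\]
\end{theorem}

We show that $\E[Z]\le0$ if $p=q$, and that $\E[Z]\ge2T-2$ if $\|p-q\|_1\ge\epsilon$. Deleting a sample shows that $Z$ has sensitivity at most $4$ and variance at most $40\,\E[Z]+80\min\{m,n\}$. It is therefore enough for $T$ to be much larger than $\sqrt{\min\{m,n\}}$ and $1/\xi$, which is what the four terms ensure. The full proof is in Appendix~\ref{app:closeness}.

\section{Private Identity and Uniformity Testing}

When $q$ is known, the tester can generate the samples from $q$ itself. It can also split the heavy elements of $q$ into lighter pieces beforehand, as in~\cite{DK16}. Fewer elements are then repeated, so the variance is smaller and the term $n^{2/3}/\epsilon^{4/3}$ disappears.

\begin{theorem}\label{thm:identity}
There is a universal constant $C$ such that, for every known $q$, there is an $(\epsilon,\xi)$-private identity tester with $m$ samples whenever
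\[
m\ge C\max\left\{\frac{\sqrt n}{\epsilon^2},\ \frac{\sqrt n}{\epsilon\sqrt\xi},\ \frac1{\epsilon^2\xi}\right\}.
\]
\end{theorem}

This implies both uniformity bounds of~\cite{ADR17}, and the identity bounds derived from them. Their Theorem~4.2 has these three terms, with a logarithmic factor on the second, and one further term. Their Theorem~4.1 has only the first two terms, but assumes that the sample size is below $n$. In that range $a=\sqrt n/(\epsilon\sqrt\xi)$ is at most $n$, so our third term $a^2/n$ is at most $a$. Theorem~\ref{thm:identity} is proved in Appendix~\ref{app:identity}.

\begin{thebibliography}{99}\small

\bibitem{ADJOPS12} J.~Acharya, H.~Das, A.~Jafarpour, A.~Orlitsky, S.~Pan, and A.~T. Suresh. Competitive classification and closeness testing. In {\em COLT}, 2012.

\bibitem{ASZ18} J.~Acharya, Z.~Sun, and H.~Zhang. Differentially private testing of identity and closeness of discrete distributions. In {\em NeurIPS}, 2018. arXiv:1707.05128.

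\bibitem{ADKR19} M.~Aliakbarpour, I.~Diakonikolas, D.~Kane, and R.~Rubinfeld. Private testing of distributions via sample permutations. In {\em NeurIPS}, 2019.

\bibitem{ADR17} M.~Aliakbarpour, I.~Diakonikolas, and R.~Rubinfeld. Differentially private identity and closeness testing of discrete distributions. arXiv:1707.05497, 2017.

\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CS22} C.~L. Canonne and Y.~Sun. Optimal closeness testing of discrete distributions made (complex) simple. arXiv:2204.12640, 2022.

\bibitem{CDVV14} S.-O. Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant. Optimal algorithms for testing closeness of discrete distributions. In {\em SODA}, 2014. arXiv:1308.3946.

\bibitem{DGKLY25} I.~Diakonikolas, J.~Gao, D.~Kane, S.~Liu, and C.~Ye. Replicable distribution testing. arXiv:2507.02814, 2025.

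\bibitem{DGKPP21} I.~Diakonikolas, T.~Gouleakis, D.~M. Kane, J.~Peebles, and E.~Price. Optimal testing of discrete distributions with high probability. In {\em STOC}, 2021. arXiv:2009.06540.

\bibitem{DK16} I.~Diakonikolas and D.~M. Kane. A new approach for testing properties of discrete distributions. In {\em FOCS}, 2016.

\bibitem{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. {\em Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem{GBRSS12} A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. {\em Journal of Machine Learning Research}, 13, 2012.

\bibitem{Kim26} I.~Kim. Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974, 2026.

\bibitem{KNBW23} I.~Kim, M.~Neykov, S.~Balakrishnan, and L.~Wasserman. Conditional independence testing for discrete distributions: Beyond $\chi^2$- and $G$-tests. arXiv:2308.05373, 2023.

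\bibitem{Pan08} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. {\em IEEE Transactions on Information Theory}, 54:4750--4755, 2008.

\bibitem{Zha21} H.~Zhang. {\em Statistical Inference in the Differential Privacy Model}. PhD thesis, 2021. arXiv:2108.05000.

\end{thebibliography}

\appendix

\section{General Tools}\label{app:tools}

The \emph{sensitivity} of a real function of the dataset is the largest difference between its values on two neighbors.

\begin{lemma}[Laplace mechanism {\cite[Theorem 3.6]{DR14}}]\label{lem:laplace}
If $f$ has sensitivity at most $\Delta$, then any function of $f+\Lap(\Delta/\xi)$ is $\xi$-private.
\end{lemma}
\begin{proof}
A shift by at most $\Delta$ changes the density of $\Lap(\Delta/\xi)$ by a factor of at most $e^\xi$.
\end{proof}

\begin{lemma}[Efron--Stein inequality {\cite[Theorem 3.1]{BLM13}}]\label{lem:es}
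Let $W$ be a bounded function of finitely many independent random variables. For each $t$, let $W^{(t)}$ be a bounded function of all of them except the $t$-th. Then $\Var[W]\le\sum_t\E[(W-W^{(t)})^2]$.
\end{lemma}
\begin{proof}
Let $\E_t$ denote expectation given the first $t$ variables. The increments $\E_tW-\E_{t-1}W$ are orthogonal and sum to $W-\E[W]$. By independence $\E_tW^{(t)}=\E_{t-1}W^{(t)}$, so the $t$-th increment equals $\E_tV-\E_{t-1}V$ with $V=W-W^{(t)}$. Its second moment is at most $\E[(\E_tV)^2]\le\E[V^2]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:closeness}}\label{app:closeness}

Let $m\ge2$. Put $N_i=X_i+Y_i$, $D_i=X_i-Y_i$ and $Z_i=(D_i^2-N_i)/N_i$. Then $Z=\sum_iZ_i$, and $Z_i=0$ if $N_i\le1$. Let $K$ be the number of elements $i$ with $N_i\ge2$, so that $K\le\min\{m,n\}$.

\begin{lemma}\label{lem:mean}
If $p=q$, then $\E[Z]\le0$. For all $p$ and $q$,
\[
\E[Z]+2\ \ge\ \sum_i\frac{m^2(p_i-q_i)^2}{4+m(p_i+q_i)}\ \ge\ \frac{m^2\|p-q\|_1^2}{4n+2m}.
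\]
\end{lemma}

\begin{proof}
Fix $i$. Let $d_j=\one[x_j=i]-\one[y_j=i]$, and let $B_i$ be the number of $j$ with $x_j=y_j=i$. Since $\sum_jd_j=D_i$ and $\sum_jd_j^2=N_i-2B_i$,
\[
Z_i=\sum_{j\ne k}\frac{d_jd_k}{N_i}-\frac{2B_i}{N_i}.
\]
Given $x_1,\dots,x_m$, the mean of $B_i$ is $X_iq_i$. Hence $0\le\E[B_i/N_i]\le\E[B_i/X_i]\le q_i$. Summed over $i$, the last term therefore contributes between $-2$ and $0$ to $\E[Z]$.

For $j\ne k$, let $R$ count the occurrences of $i$ in the $m-2$ pairs $(x_\ell,y_\ell)$ with $\ell\ne j,k$. If $d_jd_k\ne0$, then $N_i=2+R$. Since $d_j$, $d_k$ and $R$ are independent, Jensen's inequality gives
\begin{equation}\label{eq:pair}
\E\left[\frac{d_jd_k}{N_i}\right]=(p_i-q_i)^2\,\E\left[\frac1{2+R}\right]\ge\frac{(p_i-q_i)^2}{2+(m-2)(p_i+q_i)}.
\end{equation}
If $p=q$, this expectation is zero, so $\E[Z]\le0$. In general, the last denominator is at most $\frac{m-1}{m}\bigl(4+m(p_i+q_i)\bigr)$. Summing over the $m(m-1)$ choices of $(j,k)$ and over $i$ gives the first inequality of the lemma. The second is Cauchy--Schwarz, as the denominators add up to $4n+2m$.
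\end{proof}

\begin{lemma}\label{lem:delete}
Let $Z^{(t)}$ be the value of $Z$ after the $t$-th of the $2m$ samples is deleted. On every dataset,
\[
-3\le Z-Z^{(t)}\le1\quad\text{for all }t,\qquad\text{and}\qquad\sum_t\bigl(Z-Z^{(t)}\bigr)^2\le40Z+80K.
\]
\end{lemma}

\begin{proof}
Suppose the deleted sample equals $i$, and write $N=N_i$ and $D=D_i$. Only $Z_i$ can change, and it stays zero if $N=1$. So let $N\ge2$. By symmetry, assume that the sample is one of the $x_j$. Then
\[
Z-Z^{(t)}=\frac{D^2}{N}-\frac{(D-1)^2}{N-1}=\frac{2D-1-D^2/N}{N-1}=1-\frac{(N-D)^2}{N(N-1)}.
\]
The last expression lies in $[-3,1]$, because $0\le N-D=2Y_i\le2(N-1)$. The one before it, together with $|D|\le N$ and $N-1\ge N/2$, gives
\[
\bigl(Z-Z^{(t)}\bigr)^2\le\frac{4(3|D|+1)^2}{N^2}\le\frac{40(D^2+1)}{N^2}\le\frac{40(Z_i+2)}{N}.
\]
Now sum over the $N$ samples equal to $i$, and over the $K$ elements with $N_i\ge2$.
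\end{proof}

\noindent{\bf Proof of Correctness:}
Lemmas~\ref{lem:es} and~\ref{lem:delete} give
\[
\Var[Z']\le40\,\E[Z]+80\,\E[K]+128/\xi^2.
\]
Suppose that $T\ge4$, and let $G=|\E[Z]-T|$. By Lemma~\ref{lem:mean}, $\E[Z]\le0$ if $p=q$, and $\E[Z]\ge2T-2$ if $\|p-q\|_1\ge\epsilon$. In both cases $\E[Z']=\E[Z]$ lies on the correct side of the threshold, with $G\ge T/2$ and $\E[Z]\le T+G\le3G$. By Chebyshev's inequality,
\begin{equation}\label{eq:error}
\Pr[\text{error}]\le\frac{\Var[Z']}{G^2}\le\frac{120}{G}+\frac{80\,\E[K]+128/\xi^2}{G^2}.
\end{equation}

Take $C=12000$; we have not optimized it. The four lower bounds on $m$ imply, in order,
\[
m\epsilon^2\ge C\sqrt n,\qquad\frac{m^2\epsilon^2}{n}\ge C\sqrt m,\qquad\frac{m^2\epsilon^2}{n}\ge\frac C\xi,\qquad m\epsilon^2\ge\frac C\xi.
\]
In particular $m\ge2$, and
\[
T\ge\frac1{12}\min\left\{m\epsilon^2,\frac{m^2\epsilon^2}{n}\right\}\ge1000\max\left\{\sqrt{\min\{m,n\}},\ \frac1\xi\right\}.
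\]
So $T\ge4$ and $G\ge500\max\{1,\sqrt{\E[K]},1/\xi\}$. By~\eqref{eq:error}, the error probability is at most $120/500+208/500^2<1/3$.

\medskip
\noindent{\bf Proof of Privacy Guarantee:}
Two datasets that differ only in the $t$-th sample have the same $Z^{(t)}$. By Lemma~\ref{lem:delete}, their values of $Z$ differ by at most $4$. Hence Lemma~\ref{lem:laplace} applies with $\Delta=8$, and the algorithm is $\xi$-private. \qed

\section{Proof of Theorem~\ref{thm:identity}}\label{app:identity}

Split each element $i$ into $1+\lfloor nq_i\rfloor$ pieces, and send each sample equal to $i$ to an independent uniformly random piece of $i$. There are at most $2n$ pieces, so this turns $p$ and $q$ into distributions $p'$ and $q'$ on $[2n]$. They satisfy $\|p'-q'\|_1=\|p-q\|_1$, and $q'_i\le1/n$ for all $i$. The tester runs Algorithm~\ref{alg:test} with domain size $2n$, using the transformed samples from $p$ and $m$ samples that it generates from $q'$. Below, $Z$, $N_i$, $K$, $T$ and $G$ refer to this run.

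\medskip
\noindent{\bf Proof of Correctness:}
Take $C=4\cdot10^5$, and let $r=\min\{\sqrt n,\,m/\sqrt n\}\ge1$. The first lower bound on $m$ makes both $m\epsilon^2$ and $m^2\epsilon^2/n$ at least $Cr$. The other two make both at least $C/\xi$. Hence
\[
T=\frac{m^2\epsilon^2}{16n+4m}\ge\frac C{20}\max\{r,1/\xi\},
\]
so~\eqref{eq:error} applies with $G\ge10^4\max\{r,1/\xi\}$.

It remains to bound $\E[K]$. Let $\lambda_i=m(p'_i+q'_i)=2mq'_i+m(p'_i-q'_i)$. A union bound over pairs of samples, followed by $(a+b)^2\le2a^2+2b^2$, gives
\[
\Pr[N_i\ge2]\le\min\left\{1,\frac{\lambda_i^2}2\right\}\le\frac{3\lambda_i^2}{4+\lambda_i}\le6(mq'_i)^2+\frac{6m^2(p'_i-q'_i)^2}{4+\lambda_i}.
\]
Summing over $i$ and applying Lemma~\ref{lem:mean}, we get
\[
\E[K]\le6m^2/n+6(\E[Z]+2)\le6m^2/n+24G.
\]
Since also $K\le2n$, we have $\E[K]\le6r^2+24G$. By~\eqref{eq:error}, the error probability is at most
\[
\frac{2040}{G}+\frac{480r^2+128/\xi^2}{G^2}<\frac13.
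\]

\noindent{\bf Proof of Privacy Guarantee:}
We argue as in the reductions of~\cite{ADR17,ASZ18}. Give each sample position its own random seed for the splitting. Fix these seeds and the samples from $q'$. Neighboring inputs then become neighboring inputs of Algorithm~\ref{alg:test}, which is $\xi$-private for every $m$ by Appendix~\ref{app:closeness}. Averaging over the fixed randomness preserves the privacy inequality. \qed

\end{document}
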